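\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ones}{\mathbf{1}}
\newcommand{\tr}{\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\len}[1]{\langle #1\rangle}
\newcommand{\conv}{\operatorname{conv}}

\title{Verifying Control Invariance of Any Polytope with $2^k$ Vertices\\ is as Hard as SAT with $k$ Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every rational polytope with at least $2^k$ vertices is a hard candidate for control invariance. Satisfiability with $k$ variables reduces, in randomized polynomial time, to deciding whether this very polytope is control invariant for a given discrete-time linear system with an H-polytopic input set of unrestricted dimension. Under non-uniform exponential time hypotheses, a class of candidates can therefore be verified in polynomial time after preprocessing if and only if its members have polynomially many vertices, and on every other class the classical vertex test has the optimal exponent. For well-rounded polytopes, an analogous tractability criterion holds for conservative tests, with the vertices of an approximating polytope counted instead. Finally, unless $\textsc{NP}\subseteq\textsc{BPP}$, no polynomial-time computable sequence of origin-symmetric H-polytopes, one of each dimension, admits a polynomial-time test whose conservatism is bounded by a constant.
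\end{abstract}

\noindent\textit{Keywords:} Linear Systems, Set-Theoretic Control, Polytopes, Computational Complexity

\section{Introduction}

Control invariance of a set means that a controller can hold the state in this set forever without violating the input constraints. Polytopes with this property are used as safe sets and as terminal regions in predictive control~\cite{Blanchini2015}. For a linear system, the property can be checked by the test of Gutman and Cwikel~\cite{Gutman1986}, which solves one linear program per vertex. A polytope given by inequalities can have exponentially many vertices, and Villanueva and Houska~\cite{Villanueva2026} recently proved that the verification problem for such H-polytopes is \textsc{coNP}-complete.

Their hard candidates are cubes, inherited from results on polytope containment~\cite{Freund1985,Kellner2016}. In related lower bounds, too, it is the reduction that chooses the shape. This applies to the hardness of zonotope containment~\cite{Kulmburg2021} and to the parameterized hardness of norm maximization~\cite{Knauer2013}. It also applies to the result of Froese et al.~\cite{Froese2025} that, under the exponential time hypothesis, vertex enumeration is worst-case optimal for zonotope containment up to a constant factor in the exponent.

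In control design, however, the engineer chooses the shape, and often fixes it offline~\cite{Houska2026}. A worst-case bound leaves open that a good choice avoids the difficulty. This leads to the question of the present paper: Is there any shape that has many vertices and can nevertheless be verified much faster than by the vertex test?

\subsection*{Contribution}

For general polytopic input constraints, and under the hypotheses of Section~\ref{sec::complexity}, the answer is no. Theorem~\ref{thm::main} gives a randomized reduction from satisfiability with $\lfloor\log_2\vv\rfloor$ variables to the verification of an \emph{arbitrary prescribed} polytope with $\vv$ vertices. The input set is an H-polytope, in general of much larger dimension than the state space. It can be taken to be a simplex if, as in~\cite{Villanueva2026}, zero coordinates are appended to the candidate. Corollary~\ref{cor::classes} deduces a complete classification of the tractable classes of candidates, together with a tight bound on the running time for all other classes.

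Two further theorems concern tests that are allowed to be conservative. Theorem~\ref{thm::margin} extends the reduction to inverse-polynomial margins for well-rounded polytopes. Theorem~\ref{thm::symmetric} shows that every efficiently computable sequence of symmetric H-polytopes is hard for every constant margin, even with as many inputs as states. Our construction also yields an unconditional lower bound on the size of explicit controllers, see Corollary~\ref{cor::explicit}.

These statements are modeled on lower bounds for constraint satisfaction and probabilistic inference that hold for every class of graphs, with treewidth in the role of the vertex count~\cite{Grohe2007,Chandrasekaran2008,Marx2010}. The proofs use Balas' disjunctive formulation~\cite{Balas1998}, hashing in the manner of~\cite{Goldwasser1986,Valiant1986}, and, in the symmetric case, an argument of Figiel, Lindenstrauss, and Milman~\cite{Figiel1977}.

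\section{Preliminaries}

This section fixes the hypotheses and the notation, and states the results that we take from the literature.

\subsection{Complexity Hypotheses}\label{sec::complexity}

We write $\len{\cdot}$ for the encoding length of an object. A formula $\varphi$ with $k$ variables is always in conjunctive normal form, has no repeated clauses or repeated literals within a clause, and satisfies $\len{\varphi}\ge k$. The problem $q$-SAT is satisfiability for formulas with at most $q$ literals per clause.

Let $\alpha_q$ be the infimum of all $\alpha>0$ for which some bounded-error algorithm decides $q$-SAT with $k$ variables in time $2^{\alpha k}$, for infinitely many $k$, when given $2^{\alpha k}$ bits of advice that depend only on $k$. We use the following forms of the exponential time hypothesis and its strong version~\cite{Impagliazzo2001}:
\begin{itemize}
\item \emph{Non-uniform ETH} states that $\alpha_3>0$.
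\item \emph{Non-uniform SETH} states that $\sup_q\alpha_q=1$.
\end{itemize}
The usual \emph{randomized SETH} is the weaker statement obtained by allowing no advice and requiring the algorithm to work for all large $k$. We need the non-uniform forms only for arbitrary classes of polytopes, which may be sparse or uncomputable.

\subsection{Polytope Representations}

A \emph{lifted representation} of a polytope $X\subseteq\R^n$ has the form
\[
X \ = \ FW,\qquad W \ = \ \{\, w\in\R^d \mid Hw\le h \,\},
\]
where $W$ is non-empty and bounded. H-polytopes are the case $F=I$. V-polytopes and zonotopes are obtained when $W$ is a simplex or a box. The number of vertices of $X$ is denoted by $\vv(X)$ and its support function by $\sigma_X(\xi)=\max_{x\in X}\xi^\tr x$. We write $|\cdot|$ for the Euclidean norm and $\B$ for its unit ball. If $0\in X$ and $\gamma>0$, we set
\[
\vv_\gamma(X) \ = \ \min\{\, \vv(Y) \mid Y \text{ is a polytope with } X\subseteq Y\subseteq(1+\gamma)X \,\}.
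\]

The next two theorems are needed only in Section~\ref{sec::symmetric}.

\begin{theorem}[Dvoretzky and Milman, see {\cite[Thm.~11.3.3]{Vershynin2018}}]\label{thm::DM}
There is an absolute constant $c_0>0$ with the following property. Let $X=-X\subseteq R\,\B$ be a convex body in $\R^n$, and let $\bar\sigma=\E\,\sigma_X(g)$ for a standard Gaussian vector $g$. If $k\le c_0(\bar\sigma/R)^2$, then a matrix $T\in\R^{k\times n}$ with independent standard Gaussian entries satisfies $\frac12\bar\sigma\B\subseteq TX\subseteq\frac32\bar\sigma\B$ with probability at least $0.99$.
\end{theorem}

\begin{theorem}[Brieden~\cite{Brieden2002}]\label{thm::Brieden}
Approximating $\rho=\max_{y\in Y}|y|$ for a rational H-polytope $Y$ is \textsc{NP}-hard within every constant factor.
\end{theorem}

One may assume here that $Y=\{y\mid Gy\le\ones\}$. Indeed, a slight relaxation of the inequalities makes $Y$ full-dimensional. Moreover, for any interior point $y_0$, the number $|y_0|+\max_{y\in Y}|y-y_0|$ lies between $\rho$ and $3\rho$, so the origin can be moved to $y_0$.

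\subsection{Control Invariance}

We study systems of the form
\begin{equation}\label{eq::system}
x^+ \ = \ Ax+Bu,\qquad x\in\R^n,\quad u\in\U\subseteq\R^m .
\end{equation}

\begin{definition}
A state $x$ \emph{can be steered into} $X$ if $Ax+Bu\in X$ for some $u\in\U$. The polytope $X$ is \emph{control invariant} if this holds for all $x\in X$. If $0\in X$, then $X$ is control invariant \emph{with margin} $\gamma$ if it holds for all $x\in(1+\gamma)X$. A \emph{$\gamma$-test} is an algorithm that accepts whenever $X$ is control invariant with margin $\gamma$ and rejects whenever $X$ is not control invariant.
\end{definition}

Thus, a $\gamma$-test checks a sufficient condition for control invariance whose conservatism is at most a factor $1+\gamma$. A similar scaling factor is used in~\cite{Sadraddini2019} to assess sufficient conditions for polytope containment.

\begin{assumption}[Input Data]\label{ass::data}
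All data are rational. The candidate $X$ has at least two vertices and is given in a lifted representation. Unless stated otherwise, $\U$ is a non-empty H-polytope. The encoding length of $(A,B,\U,X)$ is denoted by $N$.
\end{assumption}

The states that can be steered into $X$ form a convex set, and membership in this set is a linear program. Once the vertices of $X$ are known, the vertex test~\cite{Gutman1986} therefore decides control invariance in time $\vv(X)\,N^{O(1)}$.

\section{Exact Verification of Control Invariance}

The main result is a reduction in which the candidate is prescribed.

\begin{theorem}\label{thm::main}
There is a randomized polynomial-time algorithm that receives a polytope $X$ as in Assumption~\ref{ass::data} and a formula $\varphi$ with $k$ variables, and returns a system~\eqref{eq::system} with $A=2I$ and an H-polytope $\U$, such that the following holds.
\begin{enumerate}
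\item If $\varphi$ is unsatisfiable, then $X$ is control invariant.
\item If $\varphi$ is satisfiable, then, with probability at least $\vv(X)/(\vv(X)+2^k)$, the polytope $X$ is not control invariant.
\end{enumerate}
The same two statements can be achieved with a standard simplex as input set, if further states are appended and the candidate is $X\times\{0\}$.
\end{theorem}

The proof has three steps. We first design input constraints that force the input to evaluate a given circuit whenever the state is a vertex. We then construct a circuit that assigns distinct labels to the vertices. Finally, we hash these labels to truth assignments. The vertices of $X$ are never computed, and their number need not be known.

\subsection{Circuits as Input Constraints}

A \emph{threshold circuit} on $\R^n$ is a list of rational affine functions, called gates,
\[
\ell_j(x,z) \ = \ a_j^\tr x+\sum_{i<j}c_{ji}z_i+b_j,\qquad j=1,\dots,s .
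\]
Its value $z(x)\in\{0,1\}^s$ is defined recursively: $z_j(x)=1$ if and only if $\ell_j(x,z(x))\ge0$. The circuit \emph{accepts} $x$ if $z_s(x)=1$. We call $\delta_j(x)=|\ell_j(x,z(x))|$ the \emph{clearance} of gate $j$ at $x$.

Given $X=FW$ and a circuit, let the input vector $u$ consist of a block $(w,\zeta)\in\R^d\times\R^s$ and of blocks $(w^{j\nu},\zeta^{j\nu})\in\R^d\times\R^s$ for $j=1,\dots,s$ and $\nu\in\{0,1\}$. Abbreviate $\lambda_{j1}=\zeta_j$ and $\lambda_{j0}=1-\zeta_j$. We define $\U_0$ by the linear constraints
\begin{equation}\label{eq::U}
\begin{gathered}
(w,\zeta) \ = \ (w^{j0},\zeta^{j0})+(w^{j1},\zeta^{j1}),\\[0.1cm]
Hw^{j\nu}\le\lambda_{j\nu}h,\qquad 0\le\zeta^{j\nu}\le\lambda_{j\nu}\ones,\\[0.1cm]
(2\nu-1)\Big(a_j^\tr Fw^{j\nu}+\sum_{i<j}c_{ji}\zeta^{j\nu}_i+\lambda_{j\nu}b_j\Big) \ \ge \ 0
\end{gathered}
\end{equation}
for all $j$ and $\nu$. For each gate, this is the disjunctive formulation~\cite{Balas1998} of the alternative ``$\ell_j\le0$ or $\ell_j\ge0$'', with $\zeta_j$ as the weight of the second case. The constraints imply $\lambda_{j\nu}\in[0,1]$ and, since $W$ is bounded, $w^{j\nu}\in\lambda_{j\nu}W$. Hence, $\U_0$ is an H-polytope of polynomial size on which $Fw\in X$, and every block of weight $\lambda_{j\nu}=0$ vanishes.

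\begin{lemma}\label{lem::circuit}
Let $x\in X$.
\begin{enumerate}
\item[(a)] There is a $u\in\U_0$ with $Fw=x$ and $\zeta=z(x)$.
\item[(b)] Let $u\in\U_0$ and $\omega\ge0$. Suppose that $\E|y-x|\le\omega$ for every random point $y\in X$ with mean $Fw$. Then the errors $e_j=|\zeta_j-z_j(x)|$ satisfy
\begin{equation}\label{eq::error}
\delta_j(x)\,e_j \ \le \ |a_j|\,\omega+\sum_{i<j}|c_{ji}|\,e_i,\qquad j=1,\dots,s .
\end{equation}
\item[(c)] Let $x$ be a vertex at which all clearances are positive. Then every $u\in\U_0$ with $2x-Fw\in X$ satisfies $\zeta=z(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose $w\in W$ with $Fw=x$, and set $\zeta=z(x)$ and $(w^{j\nu},\zeta^{j\nu})=\lambda_{j\nu}(w,\zeta)$.

For (b), fix $j$. Draw $\nu\in\{0,1\}$ with probabilities $\lambda_{j\nu}$ and set
\[
(y,\eta) \ = \ (Fw^{j\nu},\zeta^{j\nu})/\lambda_{j\nu}.
\]
By~\eqref{eq::U}, this random point lies in $X\times[0,1]^s$, has mean $(Fw,\zeta)$, and satisfies $(2\nu-1)\ell_j(y,\eta)\ge0$. The event $\nu\ne z_j(x)$ has probability $e_j$. On this event, zero lies between $\ell_j(y,\eta)$ and $\ell_j(x,z(x))$. Therefore,
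\[
\delta_j(x)\,e_j \ \le \ \E\,|\ell_j(y,\eta)-\ell_j(x,z(x))| \ \le \ |a_j|\,\E|y-x|+\sum_{i<j}|c_{ji}|\,\E|\eta_i-z_i(x)| .
\]
Since $\eta_i\in[0,1]$ and $z_i(x)\in\{0,1\}$, the difference $\eta_i-z_i(x)$ does not change sign. Thus, $\E|\eta_i-z_i(x)|=e_i$, which proves~\eqref{eq::error}.

For (c), observe that $x$ is the midpoint of the points $Fw$ and $2x-Fw$ of $X$. As $x$ is a vertex, we have $Fw=x$, and every random point of $X$ with mean $x$ equals $x$ almost surely. Hence, (b) applies with $\omega=0$, and induction on $j$ gives $e_j=0$ for all $j$.
\end{proof}

\subsection{Vertex Labels}

\begin{lemma}\label{lem::labels}
One can construct in polynomial time a threshold circuit whose clearances are positive at all vertices of $X$ and whose values at distinct vertices are distinct.
\end{lemma}

\begin{proof}
Every vertex of $X$ is the image of a vertex of $W$. By the standard size bounds~\cite[Ch.~10]{Schrijver1986}, we can therefore compute an integer $D$ of polynomial length such that the coordinates of each vertex of $X$ lie in $[-D,D]$ and have a common denominator of at most $D$. Set
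\[
K=8D^3,\qquad a=2D^2\,(1,K,\dots,K^{n-1})^\tr,\qquad t(x)=a^\tr x+D\,\ones^\tr a+\frac1{2D}.
\]
Let $x\ne x'$ be vertices, and let $i$ be the last coordinate in which they differ. Then $|x_i-x_i'|\ge D^{-2}$, and
\[
|t(x)-t(x')| \ \ge \ 2D^2K^{i-1}\Big(\frac1{D^2}-\frac{4D}{K}\Big) \ \ge \ 1 .
\]
Thus, the integers $\lfloor t(x)\rfloor$ are distinct at distinct vertices. If $D_x\le D$ is a common denominator of the vertex $x$, then $D_x\,t(x)$ has fractional part $D_x/(2D)\neq0$. So $t(x)$ is not an integer.

Let $p$ be the least integer with $2^p>2D\,\ones^\tr a+1$, so that $0<t(x)<2^p$ at all vertices. There, the gates
\[
\ell_j(x,z) \ = \ t(x)-\sum_{i<j}2^{p-i}z_i-2^{p-j},\qquad j=1,\dots,p,
\]
compute the binary digits of $\lfloor t(x)\rfloor$. Their clearances are positive because $t(x)$ is not an integer.
\end{proof}

\subsection{Hardness}\label{sec::hardness}

Consider any circuit with $p$ gates, and call its value $z\in\{0,1\}^p$ the \emph{label} of the state. Draw a uniformly random affine map $\pi:\mathbb F_2^p\to\mathbb F_2^k$. We append four layers of gates that evaluate $\varphi(\pi(z))$.
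\begin{enumerate}
\item Each coordinate of $\pi(z)$ is the parity, possibly negated, of a sum $\sum_{i\in\mathcal I}z_i$. The first layer contains the gates $\sum_{i\in\mathcal I}z_i-l+\frac12$ for $l=1,\dots,p$. If their values are $g_1,\dots,g_p$, the parity equals $g_1-g_2+g_3-\cdots$.
\item The second layer computes the $2k$ literals by the gates $\pm(g_1-g_2+g_3-\cdots-\frac12)$.
\item The third layer computes each clause by comparing the sum of its literals with $\frac12$.
\item The last gate compares the sum of all clauses with their number minus $\frac12$.
\end{enumerate}
The total number $s$ of gates is polynomial in $p$ and $\len\varphi$. All appended gates satisfy
\begin{equation}\label{eq::boolean}
a_j=0,\qquad |c_{ji}|\le1,\qquad \delta_j(x)\ge\tfrac12\quad\text{for all }x .
\end{equation}

If $\varphi$ is unsatisfiable, the extended circuit accepts no state. Otherwise, fix a satisfying assignment and $J\ge1$ states with distinct labels. Let $Z$ count those states whose label is mapped to this assignment. The images of distinct labels under $\pi$ are uniform and pairwise independent, so $\E Z=J2^{-k}$ and $\E Z^2\le\E Z+(\E Z)^2$. By the Cauchy--Schwarz inequality,
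\begin{equation}\label{eq::hash}
\Pr[\text{one of the $J$ states is accepted}] \ \ge \ \frac{(\E Z)^2}{\E Z^2} \ \ge \ \frac{J}{J+2^k}.
\end{equation}

We apply this construction to the circuit of Lemma~\ref{lem::labels} and return the system
\begin{equation}\label{eq::plant}
x^+ \ = \ 2x-Fw,\qquad \U \ = \ \{\,u\in\U_0\mid\zeta_s=0\,\}.
\end{equation}
If $\varphi$ is unsatisfiable, Lemma~\ref{lem::circuit}(a) provides for each $x\in X$ an input $u\in\U$ with $x^+=x$. Hence, $X$ is control invariant.

If $\varphi$ is satisfiable, then~\eqref{eq::hash} shows that some vertex $x$ is accepted with probability at least $\vv(X)/(\vv(X)+2^k)$. By Lemma~\ref{lem::circuit}(c), every $u\in\U_0$ that steers this vertex into $X$ has $\zeta_s=1$ and is therefore not in $\U$. Hence, $X$ is not control invariant.

The set $\U$ can be empty only if $\varphi$ is satisfiable. We detect this case by linear programming and then return $\U=\{0\}$ instead. The dynamics become $x^+=2x$, for which $X$ is not invariant. This proves both statements of the theorem.

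\subsection{Simplex Inputs}

It remains to replace $\U=\{u\mid Gu\le g\}$ by a standard simplex $\Delta$. We use the familiar fact that every polytope is a section of a simplex. Compute $\beta$ and $\Lambda>0$ such that $u+\beta\ones\ge0$ and $\ones^\tr(u+\beta\ones)+\ones^\tr(g-Gu)\le\Lambda$ on $\U$. Consider the injective affine map
\[
u \ \mapsto \ \mu \ = \ \Lambda^{-1}\,(u+\beta\ones,\ g-Gu,\ \ast),
\]
whose last entry is chosen such that $\ones^\tr\mu=1$. It maps $\U$ onto the intersection of $\Delta$ with an affine subspace. On $\Delta$, every affine function agrees with a linear one. Hence, we can compute matrices $B_1$ and $B_2$ with
\[
B\,\U \ = \ \{\,B_1\mu\mid\mu\in\Delta,\ B_2\mu=0\,\}.
\]
The set $X\times\{0\}$ is control invariant for the system $x^+=2x+B_1\mu$, $y^+=B_2\mu$, $\mu\in\Delta$, if and only if $X$ is control invariant for~\eqref{eq::plant}. This completes the proof of Theorem~\ref{thm::main}.

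\begin{remark}
If $X$ is full-dimensional, then $F$ has rank $n$, and the pair $(A,B)$ in~\eqref{eq::plant} is controllable. No perturbation of the system or the candidate is needed. Moreover, since Boolean gates are threshold gates with positive clearance, $\varphi$ may be replaced by any Boolean circuit with $k$ inputs.
\end{remark}

\begin{remark}
The number of inputs in~\eqref{eq::plant} is polynomial, but usually much larger than $n$. Some growth is unavoidable: for fixed $m$ and H-polytopes $X$ and $\U$, Fourier--Motzkin elimination of $u$, followed by linear programming, verifies control invariance in polynomial time.
\end{remark}

\section{Verification with a Margin}

Lemma~\ref{lem::labels} distinguishes vertices that may be exponentially close to each other, whereas a conservative test is free to merge such vertices. The next theorem shows that the vertices that cannot be merged remain an obstacle.

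\begin{theorem}\label{thm::margin}
There are an absolute constant $C\in\mathbb N$ and a randomized algorithm with the following properties. The algorithm receives positive integers $1/r$ and $1/\gamma$, a polytope $X$ with $r\B\subseteq X\subseteq\B$, and a formula $\varphi$ with $k\le\log_2\vv_\gamma(X)$ variables. In time polynomial in $L=\len X+\len\varphi+1/(r\gamma)$, it returns a system~\eqref{eq::system} such that the following holds.
\begin{enumerate}
\item If $\varphi$ is unsatisfiable, then $X$ is control invariant with margin $L^{-C}$.
\item If $\varphi$ is satisfiable, then, with probability at least $1/4$, the polytope $X$ is not control invariant.
\end{enumerate}
\end{theorem}

For symmetric H-polytopes, no condition on the vertices is needed. In addition, the margin can be any constant, and the inputs need not outnumber the states.

\begin{theorem}\label{thm::symmetric}
Let $X_n=\{x\in\R^n\mid-\ones\le H_nx\le\ones\}$, $n\ge1$, be any sequence of polytopes for which $H_n$ can be computed in time polynomial in $n$, and let $\gamma>0$ be any constant. Unless $\textsc{NP}\subseteq\textsc{BPP}$, there is no polynomial-time $\gamma$-test for these candidates with input sets in V-representation. This holds even if $m=n$, the matrix $B$ is invertible, and $\U$ contains the origin in its interior.
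\end{theorem}

\subsection{Proof of Theorem~\ref{thm::margin}}

We first find many well-separated points at which $X$ is touched by an enclosing ball of moderate radius. Set $M=4/(r\gamma)$. Let $\mathcal E$ be the set of all $x\in X$ that maximize the distance to $-M\xi$ over $X$ for some unit vector $\xi$. This is a set of vertices. For such a pair $(x,\xi)$ and every $y\in X$, expanding $|y+M\xi|^2\le|x+M\xi|^2$ in two ways gives
\begin{equation}\label{eq::far}
\xi^\tr y \ \le \ \xi^\tr x+\frac1{2M}
\qquad\text{and}\qquad
|y-x|^2 \ \le \ \psi(y) \ := \ 2(x+M\xi)^\tr(x-y).
\end{equation}
Let $S\subseteq\mathcal E$ be a maximal subset whose pairwise distances exceed $1/M$. Every point of $\mathcal E$ is within distance $1/M$ of $S$. Hence, the first inequality in~\eqref{eq::far} yields, for all unit vectors $\xi$,
\[
\sigma_X(\xi) \ \le \ \sigma_S(\xi)+\frac2M \ \le \ \sigma_S(\xi)+\frac\gamma2\,\sigma_X(\xi),
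\]
where we used $\sigma_X(\xi)\ge r$. Thus, $(1-\gamma/2)X\subseteq\conv(S)\subseteq X$. Since $(1-\gamma/2)^{-1}\le1+\gamma$, we conclude that
\[
\#S \ \ge \ \vv_\gamma(X) \ \ge \ 2^k .
\]
The set $S$ is used only in the analysis.

Next, we label the states by a randomly shifted grid. Set $\varepsilon=1/(nM)$, draw $\theta$ uniformly from $\{0,\frac1{2n},\dots,\frac{2n-1}{2n}\}$, and take the $p=n(2nM+1)$ gates
\[
x_i-(l+\theta)\varepsilon,\qquad i=1,\dots,n,\quad l=-nM,\dots,nM .
\]
Any two points of $S$ differ by more than $\varepsilon$ in some coordinate, so they have distinct labels.

Call $x\in S$ \emph{good} if all grid gates have clearance at least $\varepsilon/(4n)$ at $x$. Each coordinate of $x$ is closer than $\varepsilon/(4n)$ to at most one multiple of $\varepsilon/(2n)$, and thus excludes at most one value of $\theta$. Consequently, $x$ is good with probability at least $1/2$, and the number $J$ of good points satisfies $\E J\ge\#S/2$.

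Append the four layers of Section~\ref{sec::hardness}, with $\pi$ independent of $\theta$. Define $\U$ as in~\eqref{eq::plant}, treating the empty case as before, and return the system
\[
x^+ \ = \ \frac2{1+\gamma'}\,x-Fw,\qquad \gamma' \ = \ \frac1{2^{16}s^8n^4M^3}.
\]
Since $s$, $n$, and $M$ are polynomial in $L$, we have $\gamma'\ge L^{-C}$ for an absolute constant $C$.

If $\varphi$ is unsatisfiable and $x\in(1+\gamma')X$, then Lemma~\ref{lem::circuit}(a) provides a $u\in\U$ with $Fw=x/(1+\gamma')$. The successor is $x/(1+\gamma')\in X$. This proves the first statement.

Now let $\varphi$ be satisfiable. By~\eqref{eq::hash}, a good point $x$ is accepted with probability at least
\[
\E\,\frac{J}{J+2^k} \ \ge \ \frac{\E J}{2\,\#S} \ \ge \ \frac14 .
\]
Suppose that some $u\in\U$ steers this point to a successor $x^+\in X$. The function $\psi$ from~\eqref{eq::far} is affine and non-negative on $X$, and $x/(1+\gamma')$ is the midpoint of $Fw$ and $x^+$. Therefore,
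\[
\psi(Fw) \ \le \ 2\,\psi\Big(\frac{x}{1+\gamma'}\Big) \ \le \ 4(M+1)\gamma' \ \le \ 8M\gamma' .
\]
Every random point $y\in X$ with mean $Fw$ satisfies $(\E|y-x|)^2\le\E\,\psi(y)=\psi(Fw)$. Hence, Lemma~\ref{lem::circuit}(b) applies with $\omega=\sqrt{8M\gamma'}$.

For the grid gates, \eqref{eq::error} gives $e_j\le4n\omega/\varepsilon=4n^2M\omega$. By~\eqref{eq::error} and~\eqref{eq::boolean}, each further layer multiplies this bound by at most $2s$. It follows that
\[
e_s \ \le \ (2s)^4\cdot4n^2M\omega \ = \ \sqrt{2^{15}s^8n^4M^3\gamma'} \ < \ 1 .
\]
But $\zeta_s=0$ and $z_s(x)=1$, a contradiction. So $X$ is not control invariant, which proves the second statement.

\subsection{Proof of Theorem~\ref{thm::symmetric}}\label{sec::symmetric}

We show that a $\gamma$-test can be used to approximate $\rho=\max_{y\in Y}|y|$ within a constant factor for any polytope $Y=\{y\in\R^k\mid Gy\le\ones\}$. The claim then follows from Theorem~\ref{thm::Brieden}. We may assume that $k$ is large, because otherwise the vertices of $Y$ can be enumerated.

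Set $n=k^2$ and $X=X_n$. For a symmetric H-polytope, one can compute in polynomial time a rational linear change of coordinates after which
\[
\B \ \subseteq \ X \ \subseteq \ 2\sqrt n\,\B,
\]
see~\cite[Sec.~4.6]{GLS1988}. We work in these coordinates. The system constructed below can be transformed back without affecting control invariance or margins.

Write $X=\{x\mid\|Hx\|_\infty\le1\}$. The matrix $H$ has $\mathsf f=n^{O(1)}$ rows, each of norm at most one. As in~\cite{Figiel1977}, this forces $X$ to have a large mean width. Namely, $g/\|Hg\|_\infty\in X$ for every $g\ne0$, so that $|g|^2\le\sigma_X(g)\|Hg\|_\infty$. For a standard Gaussian vector $g$, the Cauchy--Schwarz inequality gives
\[
\frac n2 \ \le \ (\E|g|)^2 \ \le \ \E\,\sigma_X(g)\cdot\E\|Hg\|_\infty \ \le \ \bar\sigma\sqrt{2\ln(2\mathsf f)} .
\]
With $R=2\sqrt n$, we obtain $c_0(\bar\sigma/R)^2\ge c_0n/(32\ln(2\mathsf f))\ge k$ for large $k$. Thus, Theorem~\ref{thm::DM} applies.

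We sample the entries of $T$ to accuracy $n^{-3}$, which takes polynomial time if a small failure probability is allowed. The rounding moves each point of $TX$ by at most $2n^{-3/2}\le\bar\sigma/4$. With probability at least $0.9$, the resulting rational matrix therefore satisfies $\frac14\bar\sigma\B\subseteq TX\subseteq2\bar\sigma\B$. We divide it by the maximum of the first coordinate over $TX$, which is found by linear programming, and arrive at
\[
\tfrac18\,\B \ \subseteq \ TX \ \subseteq \ 8\,\B .
\]

Let $Q$ be the convex hull of the rows of $G$. It is the polar of $Y$, so $\min_{|\xi|=1}\sigma_Q(\xi)=1/\rho$. For $\beta>0$, consider the system
\[
x^+ \ = \ 64n\left(\begin{pmatrix}Tx\\0\end{pmatrix}-u\right),\qquad
\U \ = \ \beta Q\times\{\,y\in\R^{n-k}\mid\|y\|_1\le1\,\}.
\]
Its input set is a V-polytope of polynomial size with the origin in its interior. We distinguish two cases.
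\begin{enumerate}
\item If $\beta\ge8(1+\gamma)\rho$, then $u=(Tx,0)$ is admissible for every $x\in(1+\gamma)X$ and gives $x^+=0$. The test must accept.
\item If $\beta\le\rho/16$, choose a unit vector $\xi$ with $\sigma_{\beta Q}(\xi)\le1/16$ and a state $x\in X$ with $\xi^\tr Tx\ge1/8$. Every successor of $x$ has norm at least $4n>2\sqrt n$ and lies outside $X$. The test must reject.
\end{enumerate}
Since $|\log_2\rho|$ is polynomially bounded, it suffices to run the test for polynomially many consecutive powers of two. The least accepted value satisfies $\rho/16<\beta\le16(1+\gamma)\rho$. This is the desired approximation.

\section{Practical Implications}

A candidate that is fixed in advance can be analyzed offline. We model this by \emph{preprocessing}: an arbitrary computation that depends on $X$, but not on the system, and whose result is stored. An algorithm has \emph{exponent} $\alpha\ge0$ on a class of candidates if it stores at most $\vv(X)^\alpha\len X^{O(1)}$ bits and then decides control invariance, possibly with bounded error, in time $\vv(X)^\alpha N^{O(1)}$. The vertex test has exponent one. We call a class \emph{tractable} if exponent zero is possible.

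Similarly, we call a class \emph{approximately tractable} if one algorithm performs a $\gamma$-test in time $(N/\gamma)^{O(1)}$ for all positive integers $1/\gamma$, after storing $(\len X/\gamma)^{O(1)}$ bits that depend on $X$ and $\gamma$.

\begin{corollary}\label{cor::classes}
Let $\mathcal X$ be any class of candidates as in Assumption~\ref{ass::data}.
\begin{enumerate}
\item[(a)] Under non-uniform ETH, $\mathcal X$ is tractable if and only if $\vv(X)\le\len X^{O(1)}$ on $\mathcal X$.
\item[(b)] If this bound fails, every algorithm has exponent at least $\sup_q\alpha_q$ on $\mathcal X$. Under non-uniform SETH, the exponent of the vertex test is thus optimal.
\item[(c)] Suppose that $\len X^{-c}\,\B\subseteq X\subseteq\B$ on $\mathcal X$ for a constant $c\in\mathbb N$. Under non-uniform ETH, $\mathcal X$ is approximately tractable if and only if $\vv_\gamma(X)\le(\len X/\gamma)^{O(1)}$ for all $X\in\mathcal X$ and all positive integers $1/\gamma$.
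\end{enumerate}
\end{corollary}

For candidates that can be generated efficiently, the usual hypotheses suffice.

\begin{corollary}\label{cor::uniform}
Let $X_1,X_2,\dots$ be candidates with $\vv(X_k)\ge2^k$.
\begin{enumerate}
\item[(a)] If $X_k$ can be computed in time $k^{O(1)}$, then verifying control invariance of these candidates is \textsc{coNP}-hard under randomized reductions.
\item[(b)] If $X_k$ can be computed in time $2^{o(k)}$ and $\vv(X_k)=2^{k+o(k)}$, then randomized SETH excludes verification in time $\vv(X_k)^{1-\varepsilon}N^{O(1)}$ for every $\varepsilon\in(0,1)$.
\end{enumerate}
\end{corollary}

The last consequence concerns explicit control laws and needs no hypothesis.

\begin{corollary}\label{cor::explicit}
For every candidate $X\subseteq\R^n$, one can construct in deterministic polynomial time a system~\eqref{eq::system} for which $X$ is control invariant, but for which every piecewise affine feedback $\kappa:X\to\U$ that keeps the state in $X$ has at least $\vv(X)/(n+1)$ pieces.
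\end{corollary}

\subsection{Proof of Corollaries~\ref{cor::classes} and~\ref{cor::uniform}}

If $\vv(X)\ge2^k$, the reduction of Theorem~\ref{thm::main} never errs on unsatisfiable formulas and errs with probability at most $1/2$ on satisfiable ones. This proves Corollary~\ref{cor::uniform}(a). Moreover, a constant number of repetitions turns any verification algorithm into a bounded-error algorithm for satisfiability.

For fixed $q$, an instance of $q$-SAT has length $k^{O(1)}$. If $\len X=2^{o(k)}$, the reduction takes time $2^{o(k)}$ and produces an instance with $N=2^{o(k)}$. If also $\vv(X)=2^{k+o(k)}$, then verification in time $\vv(X)^\alpha N^{O(1)}$ decides $q$-SAT in time $2^{\alpha k+o(k)}$. This proves Corollary~\ref{cor::uniform}(b).

We turn to Corollary~\ref{cor::classes}. If $\vv(X)$ is polynomially bounded on $\mathcal X$, the vertex test shows that $\mathcal X$ is tractable. Otherwise, $\mathcal X$ contains a sequence along which $k=\lfloor\log_2\vv(X)\rfloor\to\infty$ and $\len X=2^{o(k)}$. For these values of $k$, we supply $X$ and the result of its preprocessing as advice. By the previous paragraph, an algorithm of exponent $\alpha$ implies $\alpha_q\le\alpha$ for all $q$. This proves (a) and (b).

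For (c), set $r=\len X^{-c}$ and suppose first that the stated bound holds. Take a polytope that attains $\vv_{\gamma/4}(X)$, multiply its vertices by $1+\gamma/4$, and round each of them to a short rational vector within distance $r\gamma/4$. The rounding changes the support function by at most $\frac\gamma4\sigma_X$. Since $(1+\gamma/4)^2+\gamma/4\le1+\gamma$, the new polytope lies between $X$ and $(1+\gamma)X$. Checking whether all of its vertices can be steered into $X$ is a $\gamma$-test with the required running time.

If the bound fails, there is a sequence of pairs $(X,\gamma)$ along which $k=\lfloor\log_2\vv_\gamma(X)\rfloor\to\infty$ and $\len X/\gamma=2^{o(k)}$. For all instances of 3-SAT with $k$ variables, the parameter $L$ of Theorem~\ref{thm::margin} is then at most some integer $L_k=2^{o(k)}$. If $\mathcal X$ were approximately tractable, its $L_k^{-C}$-test would decide these instances with time and advice $2^{o(k)}$. This contradicts $\alpha_3>0$.

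\begin{remark}
The vertices of a simple H-polytope can be listed in time $\vv(X)\len X^{O(1)}$ by reverse search~\cite{Avis1992}. For classes of such polytopes, Corollary~\ref{cor::classes}(a) and (b) therefore also hold without preprocessing.
\end{remark}

\subsection{Proof of Corollary~\ref{cor::explicit}}

Let $\tau$ be the integer whose binary digits are the label from Lemma~\ref{lem::labels}. Append a Boolean circuit of polynomial size that computes the digits of $\tau^2,\dots,\tau^{n+1}$, realized by threshold gates with clearance at least $1/2$. Consider the system $x^+=2x-Fw$ with input set $\U_0$. By Lemma~\ref{lem::circuit}(a), $X$ is control invariant.

By Lemma~\ref{lem::circuit}(c), the $\zeta$-block of $\kappa(x)$ equals $z(x)$ at every vertex $x$. Hence, one fixed linear map sends $\kappa(x)$ to $(\tau,\tau^2,\dots,\tau^{n+1})$ at all vertices, and the values of $\tau$ are distinct. By the Vandermonde determinant, any $n+2$ of these points are affinely independent. An affine image of $\R^n$ contains at most $n+1$ affinely independent points. Thus, each affine piece of $\kappa$ covers at most $n+1$ vertices, and the claim follows.

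\section{Conclusion}

We have shown that the hardness found in~\cite{Villanueva2026} for cubes is shared by every polytope with many vertices. For general polytopic input constraints, and under non-uniform ETH and SETH, the vertex count alone decides which classes of candidates are tractable, and no choice of shape improves the exponent of the vertex test on the remaining classes. Under these hypotheses, efficient verification of a polytope with many vertices must therefore exploit structure in the system or its input set. It remains open whether Theorem~\ref{thm::main} can be derandomized, and whether a comparable bound holds for arbitrary shapes when $m\le n$ and no states are appended.

\end{document}
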